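\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs,xspace}

\newcommand{\calc}{\textsc{tptl-dist}\xspace}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Un}{\mathbin{\mathbf{U}}}
\newcommand{\Si}{\mathbin{\mathbf{S}}}
\newcommand{\Ye}{\mathbf{Y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\nem}{\mathsf{ne}\,}
\newcommand{\sub}[2]{[#1\backslash #2]}
\newcommand{\rl}[3]{\dfrac{#2}{#3}\,{\scriptstyle #1}}

\begin{document}

\title{Two Schemes Suffice: A Short Soundness Proof for the Real-Time Calculus \calc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for \calc}
\institute{}
\maketitle

\begin{abstract}
\calc is a labelled sequent calculus for real-time distributed systems, due to Enr\'iquez Mendoza, Speight and Rahli, who proved it sound in Agda one rule at a time. We give a short, self-contained, pen-and-paper proof of their theorem under the same axioms on time. Every rule, including induction and the rules for intervals and derived operators, is an instance of one of two schemes, each justified in a few lines. The proof also covers the additional rules of their appendix, once a misprinted annotation in one of them is corrected. It uses excluded middle for four rules only. We also give a direct classical proof of their bounded delivery lemma for the Pistis broadcast protocol.
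\keywords{Temporal Logic, Real-Time, Labelled Sequent Calculus, Soundness}
\end{abstract}

\section{Introduction}

A controller in a power grid or a factory is of little use if it takes the right decision too late. The protocols that connect such controllers must therefore be verified together with their deadlines. Enr\'iquez Mendoza, Speight and Rahli designed \calc for this purpose~\cite{forte,source}. It adds past operators, quantifiers and atoms about agents to the timed logic TPTL~\cite{tptl}, and has a sequent calculus whose formulas are annotated with times or intervals. Any verification in this calculus rests on their soundness theorem~\cite[Thm.~1]{source}: the rules are valid over every structure of worlds that satisfies twelve axioms, one of which is an induction principle.

The existing proof is an Agda development. As described in~\cite{source}, it involves three kinds of work.
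(1)~There are 59 rules, besides further rules for comparisons, and validity is established for each in turn.
(2)~Validity concerns whole sequents, so these arguments carry contexts and fresh variables along.
(3)~Derived operators hide binders. Their rules are obtained either by reasoning under those binders or by building derivations from other rules.

We separate the reasoning about contexts from the meaning of the operators. A single lemma, with one right scheme and one left scheme, disposes of contexts and freshness. What is left of a rule is an implication between annotated formulas, usually one half of a semantic clause. Two observations bring the unusual features of \calc within reach of this lemma. An interval annotation behaves exactly like a box operator. Moreover, the right scheme allows its variable to occur in the formula being proved, which makes the induction rule an instance of it.

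\paragraph{Contributions}
\begin{itemize}
\item A complete proof of the soundness theorem from two rule schemes, under the original world axioms (Sec.~\ref{sec:proof}). It uses no result from the literature and constructs no derivation.
\item The same proof for the longer list of rules in~\cite[Appx.~B]{source}. One rule that appears only in that list is invalid as printed, and we prove its evident correction (Remark~\ref{rem:misprint}).
\item A direct classical proof of the main application,~\cite[Lem.~2]{source}: if faulty agents stay faulty, then unbounded delivery implies bounded delivery (Sec.~\ref{sec:pistis}).
\end{itemize}

\section{Related Work}

The idea that labelled rules are semantic clauses in another notation is well established, and our proof is an application of it.

\paragraph{Labelled Deduction}
Simpson~\cite{simpson} and Negri~\cite{negri} read the rules for modalities off their Kripke semantics, and turn geometric frame conditions into rules of one fixed shape. Our left scheme is a variant of that geometric rule scheme. H\'ou, Clouston, Gor\'e and Tiu~\cite{hou} likewise prove a single soundness theorem for all the structural rules that they generate from frame axioms. Labelled systems for until, from which \calc descends, are studied in~\cite{until,volpe}.

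\paragraph{Rules from Specifications}
Schmidt and Tishkovsky~\cite{synthesis} generate sound tableau calculi from first-order definitions of connectives, splitting each definition into two implications. We use the same splitting. Miller and Volpe~\cite{focused} identify labelled modal rules with pairs of phases in a focused first-order calculus, and Marin, Miller, Pimentel and Volpe~\cite{synthetic} give a general account of such synthetic rules.

\paragraph{Summary}
These frameworks also aim at completeness or at the structure of proofs. To apply one of them to \calc, we would have to encode its semantics in first-order logic, match the resulting rules with the given ones, and account for the second-order induction axiom. Soundness alone needs no intermediate language or calculus. What we add is a direct formulation that covers all of \calc, including intervals, freeze and induction.

\section{\calc}

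This section recalls the definitions of~\cite{source}, with some changes of notation.

\subsection{Syntax}

Terms denote agents, lists of agents, data or times. An agent or data term is a variable or a constant. A list term is a variable or has the form $[i_1,\dots,i_n]$. Time terms $s,t$ are built from variables, $\zero$ and a binary operation $\bullet$. We use $x,y$ for variables and $e$ for terms of any type. The atoms $p$ are $\mathtt{send}(i,d,A)$, $\mathtt{recv}(i,d,j)$, $\mathtt{internal}(i,d)$, $\mathtt{correct}(i)$, $\mathtt{size}(A,n)$ and $i\in A$. Formulas are given by
\begin{align*}
\varphi ::={}& p\mid t\sqsubset t\mid t\equiv t\mid t\triangleleft t\mid\top\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\\
\mid{}&\varphi\Un\varphi\mid\varphi\Si\varphi\mid{\bigcirc}\varphi\mid\Ye\varphi\mid y\cdot\varphi\mid\forall y.\varphi\mid\exists y.\varphi .
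\end{align*}
The \emph{freeze} formula $y\cdot\varphi$ binds a time variable, and the quantifiers bind variables of the other three types. Capture-avoiding substitution is written $\varphi\sub{y}{e}$. We abbreviate $\varphi\to\bot$ to $\neg\varphi$, and $s\sqsubset t\vee s\equiv t$ to $s\sqsubseteq t$. A \emph{comparison} relates two time terms by $\sqsubset$, $\sqsubseteq$, $\equiv$ or $\triangleleft$. There are seven derived operators, in which $y,y'$ are fresh:
\begin{gather*}
\lozenge\varphi:=\top\Un\varphi\qquad
\blacklozenge\varphi:=\top\Si\varphi\qquad
{\blacktriangleleft}\varphi:=\Ye\blacklozenge\varphi\\
\square\varphi:=\neg\lozenge\neg\varphi\qquad
\blacksquare\varphi:=\neg\blacklozenge\neg\varphi\\
\lozenge_s\varphi:=y\cdot\lozenge\bigl(y'\cdot(y'\sqsubseteq y\bullet s\wedge\varphi)\bigr)\qquad
\square_s\varphi:=y\cdot\square\bigl(y'\cdot(y'\sqsubseteq y\bullet s\to\varphi)\bigr)
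\end{gather*}

\subsection{Semantics}
\label{sec:semantics}

A \emph{world structure} is a commutative monoid $(W,+,0)$ with a preorder $\preceq$ and a relation $\lessdot$. The world $0$ is least, $+$ is monotone, and worlds with a common upper bound are comparable. The other four axioms are:
\begin{itemize}
\item \emph{sub}: if $u\lessdot w$, then $u\preceq w$;
\item \emph{left-density}: if $u\preceq w$, then $u=w$ or $u\lessdot v\preceq w$ for some $v$;
\item \emph{right-density}: if $u\preceq w$, then $u=w$ or $u\preceq v\lessdot w$ for some $v$;
\item \emph{induction}: a predicate holds everywhere if it holds at each world $w$ whenever it holds at all $u$ such that $u\preceq v\lessdot w$ for some $v$.
\end{itemize}
We write $u\prec w$ if $u\lessdot v\preceq w$ for some $v$.

A valuation $V$ sends variables to agent constants, lists of these, data constants or worlds, according to their type. It extends to terms, with $\zero$ and $\bullet$ read as $0$ and $+$. The value of $e$ is written $\sem{e}_V$, or just $\sem{e}$. The atoms $\mathtt{size}$ and $\in$ express length and membership. A run $r$ assigns a state to each world, and an interpretation $\pi$ determines which closed atoms hold in a state. Any other atom is true at $w$ if, with its arguments evaluated, it holds in $r(w)$. The symbols $\sqsubset,\equiv,\triangleleft$ denote $\prec,=,\lessdot$. The relation $w,V\models\varphi$ treats the propositional connectives and the quantifiers in the usual way at the world $w$, and
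\[
\begin{array}{l@{\quad\text{iff}\quad}l}
w,V\models y\cdot\varphi & w,V[y\mapsto w]\models\varphi,\\
w,V\models{\bigcirc}\varphi & z,V\models\varphi\text{ for some }z\text{ with }w\lessdot z,\\
w,V\models\Ye\varphi & z,V\models\varphi\text{ for some }z\text{ with }z\lessdot w,\\
w,V\models\varphi\Un\psi & \text{for some }z\succeq w:\ z,V\models\psi,\text{ and }u,V\models\varphi\text{ for all }w\preceq u\prec z,\\
w,V\models\varphi\Si\psi & \text{for some }z\preceq w:\ z,V\models\psi,\text{ and }u,V\models\varphi\text{ for all }z\prec u\preceq w.
\end{array}
\]

\subsection{Sequents and Rules}

Under a valuation, an \emph{annotation} $a$ denotes a set of worlds. The \emph{point} annotations $\centerdot$ and $t$ denote $\{0\}$ and $\{\sem{t}\}$. The interval $[t_1,t_2)$ denotes $\{w\mid\sem{t_1}\preceq w\prec\sem{t_2}\}$, and $[t_1,t_2]$, $(t_1,t_2]$ and $(t_1,t_2)$ are analogous.

A \emph{judgement} $h$ or $c$ has the form $\varphi^a$ or $\nem a$. A valuation satisfies $\varphi^a$ if $\varphi$ holds at every world of $a$, and satisfies $\nem a$ if $a$ contains a world. We omit the annotation $\centerdot$. A list of judgements is satisfied when all its members are. The order of a list is thus irrelevant, and we always put the active hypothesis last.

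Given $W$, $r$ and $\pi$, a sequent $\Gamma\vdash c$ \emph{holds} if every valuation that satisfies $\Gamma$ satisfies $c$.\footnote{As in the formalisation, syntax is scoped. A valuation of a sequent is defined on the variables in scope, and a premise has the scope of the conclusion, extended by the fresh variable if it introduces one. When all types are inhabited, the scope is immaterial by Lemma~\ref{lem:var}. When a type is empty, some such convention is necessary, since otherwise a cut on a formula with a variable of that type would have vacuous premises.} A rule is \emph{valid} if, for all $W$, $r$ and $\pi$, its conclusion holds whenever its premises do. For a list $K$, we write $\Gamma\vdash K$ for the family of premises $\Gamma\vdash k$ with $k$ in $K$.

\subsection{Sequent Calculus}

Appendix~B of~\cite{source} has 59 rules, counting all eight interval rules. We arrange them as 19 pairs and 21 others.

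\begin{table}[t]
\centering
\caption{The paired rules. The variable $x$ does not occur in $h$. The rows for $\wedge$, freeze and $\to$ have no variable $x$.}
\label{tab:pairs}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
$h$ & $\Theta$ & $K$\\
\midrule
\multicolumn{3}{l}{\emph{Existential rows}}\\
$(\varphi\wedge\psi)^a$ && $\varphi^a,\ \psi^a$\\
$(y\cdot\varphi)^t$ && $\varphi\sub{y}{t}^t$\\
$({\bigcirc}\varphi)^t$ && $t\triangleleft x,\ \varphi^x$\\
$(\Ye\varphi)^t$ && $x\triangleleft t,\ \varphi^x$\\
$(\varphi\Un\psi)^t$ && $t\sqsubseteq x,\ \psi^x,\ \varphi^{[t,x)}$\\
$(\varphi\Si\psi)^t$ && $x\sqsubseteq t,\ \psi^x,\ \varphi^{(x,t]}$\\
$(\lozenge\varphi)^t$ && $t\sqsubseteq x,\ \varphi^x$\\
$(\blacklozenge\varphi)^t$ && $x\sqsubseteq t,\ \varphi^x$\\
$({\blacktriangleleft}\varphi)^t$ && $x\sqsubset t,\ \varphi^x$\\
$(\lozenge_s\varphi)^t$ && $t\sqsubseteq x,\ x\sqsubseteq s\bullet t,\ \varphi^x$\\
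\midrule
\multicolumn{3}{l}{\emph{Universal rows}}\\
$(\varphi\to\psi)^t$ & $\varphi^t$ & $\psi^t$\\
$(\forall y.\varphi)^a$ & empty & $\varphi\sub{y}{x}^a$\\
$\varphi^{[t_1,t_2]}$ & $t_1\sqsubseteq x,\ x\sqsubseteq t_2$ & $\varphi^x$\\
$\varphi^{[t_1,t_2)}$ & $t_1\sqsubseteq x,\ x\sqsubset t_2$ & $\varphi^x$\\
$\varphi^{(t_1,t_2]}$ & $t_1\sqsubset x,\ x\sqsubseteq t_2$ & $\varphi^x$\\
$\varphi^{(t_1,t_2)}$ & $t_1\sqsubset x,\ x\sqsubset t_2$ & $\varphi^x$\\
$(\square\varphi)^t$ & $t\sqsubseteq x$ & $\varphi^x$\\
$(\blacksquare\varphi)^t$ & $x\sqsubseteq t$ & $\varphi^x$\\
$(\square_s\varphi)^t$ & $t\sqsubseteq x,\ x\sqsubseteq s\bullet t$ & $\varphi^x$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paired Rules}
Each row of Table~\ref{tab:pairs} stands for a right rule and a left rule, where $x$ is fresh and $e$ is any term of the same type:
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
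\text{existential row:}&
\rl{\mathrm R}{\Gamma\vdash K\sub{x}{e}}{\Gamma\vdash h}&
\rl{\mathrm L}{\Gamma,K\vdash c}{\Gamma,h\vdash c}\\[3ex]
\text{universal row:}&
\rl{\mathrm R}{\Gamma,\Theta\vdash K}{\Gamma\vdash h}&
\rl{\mathrm L}{\Gamma\vdash\Theta\sub{x}{e}\quad\Gamma,K\sub{x}{e}\vdash c}{\Gamma,h\vdash c}
\end{array}
\]
In a row without $x$ the substitution is omitted. For example, the row for until expands to
\[
\rl{\mathbf U\mathrm R}{\Gamma\vdash t\sqsubseteq e\quad\Gamma\vdash\psi^e\quad\Gamma\vdash\varphi^{[t,e)}}{\Gamma\vdash(\varphi\Un\psi)^t}
\qquad
\rl{\mathbf U\mathrm L}{\Gamma,t\sqsubseteq x,\psi^x,\varphi^{[t,x)}\vdash c}{\Gamma,(\varphi\Un\psi)^t\vdash c}
\]
In~\cite{source}, the left rules for derived operators require $c$ to carry a point annotation. We allow any $c$.

\begin{remark}
\label{rem:misprint}
The right rule for $\square_s$ appears only in the appendix of~\cite{source}, where its premise ends in $\varphi^t$ instead of $\varphi^x$. This must be a misprint. Take $W=\mathbb N$ with $\lessdot$ the successor relation, $\Gamma$ empty, $t=\zero$, $s$ a variable, and $\varphi=y\cdot(y\equiv\zero)$. The printed premise holds, but the conclusion fails when $s$ has value $1$. Table~\ref{tab:pairs} gives the corrected rule.
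\end{remark}

\paragraph{Other Right Rules}
There are six axioms, that is, rules without premises:
\[
\begin{array}{r@{\quad}l@{\qquad}r@{\quad}l}
\mathit{ax}&\Gamma,\varphi^a\vdash\varphi^a&
\mathit{ax}_{\sqsubseteq}&\Gamma,t_1\sqsubseteq t_2\vdash(t_1\sqsubseteq t_2)^a\\
\top\mathrm R&\Gamma\vdash\top^a&
{\in}\mathrm R&\Gamma\vdash(i\in[\dots,i,\dots])^a\\
\mathit{lem}&\Gamma\vdash(\varphi\vee\neg\varphi)^a&
{\bullet}\mathit{sym}&\Gamma\vdash(t_1\bullet t_2\equiv t_2\bullet t_1)^a
\end{array}
\]
Three rules introduce $\vee$ and $\exists$, and six establish non-emptiness:
\begin{gather*}
\rl{{\vee}\mathrm R_1}{\Gamma\vdash\varphi^a}{\Gamma\vdash(\varphi\vee\psi)^a}\qquad
\rl{{\vee}\mathrm R_2}{\Gamma\vdash\psi^a}{\Gamma\vdash(\varphi\vee\psi)^a}\qquad
\rl{\exists\mathrm R}{\Gamma\vdash\varphi\sub{y}{e}^a}{\Gamma\vdash(\exists y.\varphi)^a}\\[1ex]
\rl{}{}{\Gamma\vdash\nem\centerdot}\qquad
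\rl{}{}{\Gamma\vdash\nem t}\qquad
\rl{}{\Gamma\vdash t_1\sqsubseteq t_2}{\Gamma\vdash\nem[t_1,t_2]}\qquad
\rl{}{\Gamma\vdash t_1\sqsubset t_2}{\Gamma\vdash\nem[t_1,t_2)}\\[1ex]
\rl{}{\Gamma\vdash t_1\sqsubset t_2}{\Gamma\vdash\nem(t_1,t_2]}\qquad
\rl{}{\Gamma\vdash t_1\sqsubset t\quad\Gamma\vdash t\sqsubset t_2}{\Gamma\vdash\nem(t_1,t_2)}
\end{gather*}

\paragraph{Other Left Rules}
There are five of these, with $x$ fresh in the last:
\begin{gather*}
\rl{\mathit{thin}}{\Gamma\vdash c}{\Gamma,h\vdash c}\qquad
\rl{\mathit{cut}}{\Gamma\vdash h\quad\Gamma,h\vdash c}{\Gamma\vdash c}\qquad
\rl{\bot\mathrm L}{\Gamma\vdash\nem a}{\Gamma,\bot^a\vdash c}\\[1ex]
\rl{{\vee}\mathrm L}{\Gamma,\varphi^t\vdash c\quad\Gamma,\psi^t\vdash c}{\Gamma,(\varphi\vee\psi)^t\vdash c}\qquad
\rl{\exists\mathrm L}{\Gamma,\varphi\sub{y}{x}^t\vdash c}{\Gamma,(\exists y.\varphi)^t\vdash c}
\end{gather*}

\paragraph{Induction}
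Here the time variable $x$ may be free in $\varphi$, but not in $\Gamma$:
\[
\rl{\mathit{ind}}{\Gamma,(x\cdot\varphi)^{[\zero,x)}\vdash\varphi^x}{\Gamma\vdash\varphi^x}
\]

\paragraph{Comparison Rules}
Further rules that mirror the world axioms, such as transitivity of $\sqsubseteq$, are mentioned in~\cite{source} but not listed. To cover them we admit all rules of the forms
\[
\rl{}{\Gamma\vdash C}{\Gamma\vdash\gamma^a}\qquad\qquad
\rl{}{\Gamma\vdash C\quad\Gamma,D_1\vdash c\quad\cdots\quad\Gamma,D_n\vdash c}{\Gamma\vdash c}
\]
where $\gamma$ is a comparison and $C,D_1,\dots,D_n$ are lists of comparisons with point annotations. In the first form, members of $C$ may also be annotated with $a$. The first form requires that, in every world structure, the comparisons in $C$ imply $\gamma$. The second requires that they imply some $D_i$, for some value of a fresh time variable $x$. Every world axiom except induction is an implication of one of these two kinds.

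\paragraph{Soundness}
\begin{theorem}
\label{thm:sound}
All the rules of this section are valid over the world structures of Sec.~\ref{sec:semantics}. The proof uses excluded middle only for $\mathit{lem}$ and the left rules for $\square$, $\blacksquare$ and $\square_s$.
\end{theorem}

\section{Proof of Soundness}
\label{sec:proof}

Fix $W$, $r$ and $\pi$.

\subsection{Worlds and Variables}

\begin{lemma}
\label{lem:order}
(a) $u\preceq w$ iff $u\prec w$ or $u=w$. (b) $u\prec w$ iff $u\preceq v\lessdot w$ for some $v$.
\end{lemma}
\begin{proof}
(a) One direction is left-density. The other follows from \emph{sub}, transitivity and reflexivity.
(b) Let $u\lessdot v\preceq w$. By right-density, either $v=w$, and then $u\preceq u\lessdot w$, or $v\preceq v'\lessdot w$ for some $v'$, and then $u\preceq v'\lessdot w$. The converse is the mirror image, using left-density.\qed
\end{proof}

Thus $\sqsubseteq$ denotes $\preceq$, and the induction axiom is well-founded induction on $\prec$. Note also that the truth of a comparison does not depend on the current world. Next comes the usual substitution lemma.

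\begin{lemma}
\label{lem:var}
Let $h$ be a judgement, or a formula evaluated at a given world.
(a) The truth of $h$ under $V$ depends only on the values of its free variables.
(b) $V$ satisfies $h\sub{x}{e}$ iff $V[x\mapsto\sem{e}_V]$ satisfies $h$.
\end{lemma}
\begin{proof}
Both are cases of one claim about a simultaneous substitution $\sigma$: if $V'(y)=\sem{\sigma(y)}_V$ for all $y$ free in $h$, then $V$ satisfies $h\sigma$ iff $V'$ satisfies $h$. Induction on terms gives $\sem{e\sigma}_V=\sem{e}_{V'}$, which settles atoms, comparisons and annotations. Proceed by induction on formulas, for all worlds at once. Only binders change the valuation. At a binder of $y$, renamed to $y'$ if needed to avoid capture, apply the induction hypothesis to $\sigma[y\mapsto y']$, $V[y'\mapsto z]$ and $V'[y\mapsto z]$, where $z$ is the quantified value or the frozen world.\qed
\end{proof}

\subsection{Two Rule Schemes}

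An \emph{$x$-variant} of $V$ is a valuation $V[x\mapsto z]$. We say that $V$ satisfies $\exists x\,K$ if some $x$-variant satisfies $K$. It satisfies $\forall x(\Theta\Rightarrow K)$ if every $x$-variant that satisfies $\Theta$ satisfies $K$. The variable may be absent, in which case the only variant is $V$ itself. Conditions \emph{entail} another condition if every valuation that satisfies them satisfies it.

\begin{lemma}
\label{lem:schemes}
Consider the following schemes, in which any list may be empty and $n\ge0$:
\[
\rl{(\mathcal R)}{\Gamma,\Theta\vdash K}{\Gamma,H\vdash h}
\qquad\qquad
\rl{(\mathcal L)}{\Gamma\vdash\Theta\quad\Gamma,K_1\vdash c\quad\cdots\quad\Gamma,K_n\vdash c}{\Gamma,H\vdash c}
\]
The conclusion holds whenever the premises do, provided that:
\begin{itemize}
\item for $(\mathcal R)$, $x$ is not free in $\Gamma$, and $H$ and $\forall x(\Theta\Rightarrow K)$ together entail $h$;
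\item for $(\mathcal L)$, $x$ is not free in $\Gamma$ or $c$, and $H$ and $\Theta$ together entail the disjunction of $\exists x\,K_1,\dots,\exists x\,K_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $V$ satisfy $\Gamma,H$. By Lemma~\ref{lem:var}(a), all its $x$-variants satisfy $\Gamma$. In $(\mathcal R)$, the premises then show that $V$ satisfies $\forall x(\Theta\Rightarrow K)$, and hence $h$. In $(\mathcal L)$, the first premises show that $V$ satisfies $\Theta$. Some $x$-variant therefore satisfies some $K_i$, and hence $c$. Since $x$ is not free in $c$, so does $V$.\qed
\end{proof}

This is the only argument about contexts that we need. For each rule, it remains to check one entailment.

\subsection{The Paired Rules}

\begin{lemma}
\label{lem:rows}
In an existential row of Table~\ref{tab:pairs}, $h$ is equivalent to $\exists x\,K$. In a universal row, $h$ is equivalent to $\forall x(\Theta\Rightarrow K)$.
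\end{lemma}
\begin{proof}
Since $x$ does not occur in $h$, the variant $V[x\mapsto z]$ satisfies $\varphi^x$ exactly when $z,V\models\varphi$. As $\sqsubseteq$ denotes $\preceq$, the nine rows for $\bigcirc$, $\Ye$, $\mathbf U$, $\mathbf S$, $\to$ and the intervals restate the definitions. The row for freeze is Lemma~\ref{lem:var}(b). The rows for $\wedge$ and $\forall$ hold because ``at every world of $a$'' commutes with conjunction and with universal quantification, using Lemma~\ref{lem:var} to rename $y$ to $x$.

For the derived operators, let $w=\sem{t}$. The rows for $\lozenge$ and $\blacklozenge$ are those for $\mathbf U$ and $\mathbf S$ with $\top$ as first argument. The formula $\square\varphi$ says that $\varphi$ fails at no $z\succeq w$. This follows if $\varphi$ holds at all such $z$, and the converse holds by excluded middle. The same applies to $\blacksquare$ with $z\preceq w$. In $\lozenge_s\varphi$ and $\square_s\varphi$, the two freezes bind $y$ to $w$ and $y'$ to the quantified world $z$. The inner comparison therefore adds the bound $z\preceq w+\sem{s}=\sem{s\bullet t}$ to the rows for $\lozenge$ and $\square$. Finally, ${\blacktriangleleft}\varphi$ says that $\varphi$ holds at some $z$ with $z\preceq v\lessdot w$ for some $v$. By Lemma~\ref{lem:order}(b), this condition on $z$ is $z\prec w$.\qed
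\end{proof}

Every paired right rule has the shape $(\mathcal R)$ with $H$ empty, and every paired left rule has the shape $(\mathcal L)$ with $H=h$ and $n=1$. For an existential left rule or a universal right rule, the required entailment is one direction of Lemma~\ref{lem:rows}. For the other two rules, use the scheme without a variable. The entailment then follows from the opposite direction, by giving $x$ the value $\sem{e}$ and applying Lemma~\ref{lem:var}(b). This proves the 38 paired rules.

\subsection{The Remaining Rules}

\paragraph{Other Right Rules}
These are instances of $(\mathcal R)$ with no variable and $\Theta$ empty, so we need only that $H$ and $K$ entail $h$. For $\mathit{ax}$ this is trivial. The formulas proved by $\top$R, ${\in}$R, $\mathit{lem}$ and ${\bullet}\mathit{sym}$ are true at all worlds, the last two by excluded middle and commutativity. So is the formula proved by $\mathit{ax}_{\sqsubseteq}$, given its hypothesis. In ${\vee}\mathrm R_1$, ${\vee}\mathrm R_2$ and $\exists$R, the upper formula implies the lower one at each world, by Lemma~\ref{lem:var}(b) in the last case. In the six non-emptiness rules, the annotation contains the value of $\zero$, $t$, $t_1$, $t_1$, $t_2$ and $t$, respectively.

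\paragraph{Other Left Rules}
These are instances of $(\mathcal L)$. The entailment is trivial for $\mathit{thin}$, where $K_1$ is empty, and for $\mathit{cut}$, where $\Theta=K_1=h$. For $\bot$L we have $n=0$, and no valuation satisfies both $\bot^a$ and $\nem a$. For ${\vee}$L and $\exists$L, the entailment is the clause for $\vee$ or $\exists$ at the single world $\sem{t}$, with $y$ renamed to $x$ in the latter.

\paragraph{Comparison Rules}
The second form is an instance of $(\mathcal L)$, whose entailment is the side condition of the rule. The first is an instance of $(\mathcal R)$. Indeed, given a world of $a$, each comparison in $C$ is true at some world, hence at all worlds, and so is $\gamma$.

\paragraph{Induction}
This is $(\mathcal R)$ with $H$ empty, $\Theta=(x\cdot\varphi)^{[\zero,x)}$ and $K=h=\varphi^x$. Given $V$, let $P(z)$ mean that $z,V[x\mapsto z]\models\varphi$. Under $V[x\mapsto z]$, the judgement $K$ says $P(z)$. Since the freeze overwrites $x$, the judgement $\Theta$ says that $P(u)$ holds whenever $0\preceq u\prec z$. Hence $\forall x(\Theta\Rightarrow K)$ supplies the step of an induction on $\prec$, and $P$ holds everywhere. In particular $P(V(x))$ holds, which means that $V$ satisfies $h$.

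\medskip
This covers all the rules. Excluded middle was used for $\mathit{lem}$, and in the three box rows for the direction that starts from $h$, which only the left rules need. Theorem~\ref{thm:sound} is proved.\qed

\subsection{Comparison}

Bounded eventually illustrates the saving. According to~\cite[Sec.~5]{source}, the direct proof of its right rule takes about twenty lines of Agda and two weakening lemmas. The one-line alternative given there relies on previously validated rules, a proof search and a substitution theorem for derivations. It applies to rules whose premises have the same context as the conclusion, which the left rule does not. Here both rules come from one row of Table~\ref{tab:pairs}, and the two sentences that justify this row also serve for $\square_s$.

The lengths of informal and mechanised proofs are not directly comparable, and a mechanisation of our proof would still need Lemma~\ref{lem:var}. The simplification lies in the structure: contexts and freshness are handled once, the two rules of a pair share one equivalence, and no rule depends on the validity of another.

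\section{Proof of Bounded Delivery}
\label{sec:pistis}

The main application in~\cite{source} is a step in the timeliness proof of the Pistis protocol~\cite{pistis}. Read $\delta:=\mathtt{internal}(j,d)$ as ``agent $j$ delivers $d$''. Fix a time term $T$ and a number $f$, and abbreviate
\begin{align*}
Q(\chi)&:=\forall j.\,(j\in B\to\mathtt{correct}(j)\to\chi),\\
G(\chi)&:=\square\,\forall i.\forall d.\,\bigl(\mathtt{correct}(i)\to\mathtt{internal}(i,d)\to\exists B.\,(\mathtt{size}(B,2f{+}1)\wedge\chi)\bigr).
\end{align*}
The properties \emph{unbounded delivery}, \emph{bounded delivery} and \emph{stay faulty} are
\begin{gather*}
\mathit{UD}:=G(Q(\lozenge_T\blacklozenge\delta)),\qquad
\mathit{BD}:=G(\lozenge_T\blacklozenge Q(\lozenge_T\delta)),\\
\mathit{SF}:=\forall i.\,\square(\mathtt{correct}(i)\to\blacksquare\,\mathtt{correct}(i)).
\end{gather*}
In~\cite[Lem.~2]{source}, $\mathit{BD}$ is derived within the calculus, by induction and a case split on a nested temporal formula. Semantically, it suffices to look at the first correct delivery. This device is common in distributed computing; see, e.g.,~\cite{bravo}.

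\begin{lemma}
In a classical metatheory, $\mathit{UD}^{\zero},\mathit{SF}^{\zero}\vdash\mathit{BD}^{\zero}$ holds for all $W$, $r$ and $\pi$. It still holds if the outer $\lozenge_T$ is deleted from $\mathit{BD}$.
\end{lemma}
\begin{proof}
We read the operators through Lemma~\ref{lem:rows}. Since $0$ is least, the outer boxes range over all worlds. Suppose that a correct agent delivers $d$ at $w$. As $\prec$ is well founded, there is a $\prec$-minimal world $m$ among the worlds $u\preceq w$ at which an agent that is correct at $u$ delivers $d$. Take the list $B$ that $\mathit{UD}$ provides at $m$, and let $j\in B$ be correct at $m$. Then $j$ delivers $d$ at some $u$, where $u\preceq v$ and $m\preceq v\preceq\sem{T}+m$ for some $v$.

If $u\prec m$, then $j$ is correct at $u$ by $\mathit{SF}$, contradicting minimality. The worlds $u$ and $m$ are comparable, since both lie below $v$, so Lemma~\ref{lem:order}(a) gives $m\preceq u\preceq\sem{T}+m$. Thus $Q(\lozenge_T\delta)$ holds at $m$, and $\blacklozenge Q(\lozenge_T\delta)$ holds at $w$. We may prefix $\lozenge_T$ because $w=0+w\preceq\sem{T}+w$.\qed
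\end{proof}

\section{Conclusion}

The soundness of \calc reduces to two rule schemes, the substitution lemma, two facts about the order on worlds, and an inspection of the semantic clauses. Any further operator whose meaning fits a row of Table~\ref{tab:pairs} receives a valid pair of rules in the same way. A natural next step is to formalise Lemma~\ref{lem:schemes} in Agda and to measure how much of the existing development it replaces.

\section*{AI Disclosure}

This paper was written by an AI system, and its proofs have not been machine-checked. Statements about the existing Agda development are based on its description in~\cite{source}.

\end{document}
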